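# A Short Proof of Mazza's Capacity Bound for Nonlinear Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Mazza's lower bound on the storage capacity of Hopfield networks with nonlinear synapses. Let the synaptic function $G$ be bounded, with a bounded continuous derivative and $E(NG(N))>0$, where $N$ is standard normal. Put $q_G=(E(NG(N)))^2/E(G(N)^2)$. If $m$ independent uniform patterns are stored in $n$ neurons, with $m\to\infty$ and $m\le q_G\,n/(2\log n)$, then a given pattern is a fixed point with probability tending to one. The proof gives the parameter of the exponential Chebyshev inequality a Cauchy distributed imaginary part, and then applies Taylor's formula and dominated convergence. It needs no change of measure, no Berry–Esseen inequality and no moderate deviation theorem.

## 1 Introduction

A Hopfield network [1] with $n$ neurons and zero thresholds acts on the states $x\in\{-1,+1\}^n$ by

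$$x\longmapsto \mathrm{Sgn}(Wx),$$

where $W=(w_{jk})$ is the synaptic matrix. The sign is taken in each coordinate, and a neuron whose input is zero keeps its state.

The network has to memorize $m$ patterns $\xi^{(1)},\dots,\xi^{(m)}$, whose $mn$ coordinates are independent fair signs. The weights are built from a synaptic function $G:\mathbb R\to\mathbb R$ by setting $w_{jj}=0$ and

$$w_{jk}:=\frac{\sqrt m}{n}\,G\Big(\frac1{\sqrt m}\sum_{r=1}^m\xi_j^{(r)}\xi_k^{(r)}\Big),\qquad j\ne k. \tag{1.1}$$

The question is how fast $m=m(n)$ may grow if one requires *direct attraction*, meaning that

$$P\big(\xi^{(1)}=\mathrm{Sgn}(W\xi^{(1)})\big)\longrightarrow1\qquad\text{as } n\to\infty. \tag{1.2}$$

For Hebb's rule $G(x)=x$, McEliece, Posner, Rodemich and Venkatesh [2] obtained the capacity $n/(2\log n)$; see Bovier [3] for the upper bound. For the clipped rule $G=\mathrm{Sgn}$, Piret [4] obtained $n/(\pi\log n)$. Sompolinsky [5] studied general $G$ by the replica method, with $m$ proportional to $n$, and found that the nonlinearity acts like a static noise.

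Mazza [6, Theorem 2] treated bounded functions $G$ with a bounded continuous derivative and $E(NG(N))>0$, where $N$ is standard normal. His theorem states that (1.2) holds if $m\to\infty$ and

$$m\le\frac{n}{2\log n}\,q_G,\qquad q_G:=\frac{(E(NG(N)))^2}{E(G(N)^2)}. \tag{1.3}$$

He derives it from a Cramér type theorem for triangular arrays, which he proves by exponential tilting, the Berry–Esseen inequality and a comparison of Gaussian tails. Moderate deviations were later applied to storage problems by Löwe and Vermet [7]. The exponential Chebyshev inequality, used for related models in [8], gives a quicker route when $q_G$ is replaced by a strictly smaller constant. At the boundary of (1.3), however, it bounds the failure probability only by $1+o(1)$.

We prove Mazza's theorem under his hypotheses and in the whole range (1.3), boundary included. The idea is to replace the Chebyshev majorant $e^{-x}$ of the indicator of $\{x\le0\}$ by

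$$e^{-x-|x|}=\frac1\pi\int_{\mathbb R}e^{-(1+is)x}\,\frac{ds}{1+s^2}. \tag{1.4}$$

This identity is the formula for the characteristic function of the Cauchy law, multiplied by $e^{-x}$. It bounds the failure probability by an average over $s$. The term $s=0$ is the Chebyshev bound, which stays bounded and dominates all the others. Every other term tends to zero, so the average does too.

Several ingredients are borrowed. The reduction in Section 2 is that of [6]. Integrating a moment generating function along a vertical line is classical in saddlepoint theory [9]. That Chebyshev's bound misses a small factor is also well known [10, 11]. The Appendix is Lindeberg's replacement argument [12]. Our contribution is to use (1.4) and dominated convergence in place of the sharp tail asymptotics of [6], which we neither use nor reprove.

## 2 Preliminaries

The pattern $\xi^{(1)}$ is a fixed point as soon as all the numbers

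$$S_j:=\xi_j^{(1)}\,(W\xi^{(1)})_j=\frac{\sqrt m}{n}\sum_{k\ne j}\xi_j^{(1)}\xi_k^{(1)}\,G\Big(\frac1{\sqrt m}\sum_{r=1}^m\xi_j^{(r)}\xi_k^{(r)}\Big),\qquad 1\le j\le n,$$

are positive. Fix $j$. Conditionally on $\xi_j^{(1)},\dots,\xi_j^{(m)}$, the products $\xi_j^{(r)}\xi_k^{(r)}$, for $k\ne j$ and $1\le r\le m$, are independent fair signs. The same is therefore true unconditionally. Hence $nS_j/\sqrt m$ has the law of a sum $T$ of $n-1$ independent copies of

$$y:=\varepsilon_1G(X_m),\qquad X_m:=\frac{\varepsilon_1+\dots+\varepsilon_m}{\sqrt m}, \tag{2.1}$$

where the $\varepsilon_r$ are independent fair signs. By the union bound, (1.2) follows from

$$nP(T\le0)\longrightarrow0. \tag{2.2}$$

## 3 Moderate Deviations

Throughout this section $G$ is bounded, $G'$ is bounded and continuous, and $E(NG(N))>0$. The identity $E(G'(N))=E(NG(N))$, which is listed among the hypotheses in [6], then holds automatically by integration by parts. The Cauchy–Schwarz inequality gives $0<q_G\le1$.

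Multiplying $G$ by a positive constant changes neither the dynamics nor $q_G$. We may thus assume that $E(G(N)^2)=1$, so that $E(NG(N))=\sqrt{q_G}$. Put

$$t:=\sqrt{q_G/m}.$$

To compute the first two moments of $y$ we use the following estimate, whose short proof is in the Appendix.

**Lemma 1** *Let $H:\mathbb R\to\mathbb R$ be continuously differentiable, with $|H'(x)|\le K(1+|x|)$ for some constant $K$. Then*

$$E(H(X_m))=E(H(N))+O(m^{-1/6}).$$

By symmetry, $E(y)=E(\varepsilon_rG(X_m))$ for every $r$. Averaging over $r$ gives $E(y)=E(X_mG(X_m))/\sqrt m$. Also $E(y^2)=E(G(X_m)^2)$. Lemma 1, applied to $xG(x)$ and to $G(x)^2$, yields

$$E(y)=t\,\big(1+O(m^{-1/6})\big),\qquad E(y^2)=1+O(m^{-1/6}). \tag{3.1}$$

**Theorem 1** (Mazza) *Let $G$ be bounded, with a bounded continuous derivative and $E(NG(N))>0$. If $m=m(n)\to\infty$ and*

$$m\le\frac{n}{2\log n}\,q_G$$

*for all large $n$, then direct attraction (1.2) holds.*

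**Proof:** For real $s$ let

$$\varphi_m(s):=E\big(e^{-(1+is)ty}\big).$$

The left side of (1.4) is positive, and it equals $1$ for $x\le0$. Put $x=tT$ in (1.4) and take expectations. Since $T$ is bounded for each $n$, Fubini's theorem applies, and independence gives

$$nP(T\le0)\le\frac1\pi\int_{\mathbb R}n\,|\varphi_m(s)|^{n-1}\,\frac{ds}{1+s^2}. \tag{3.2}$$

We show that the right side tends to zero by dominated convergence.

Fix $s$. The constants below may depend on $s$ and $G$, but not on $m$ or $n$. As $|y|\le\sup|G|$, Taylor's formula and (3.1) give

$$\begin{aligned}
\varphi_m(s)&=1-(1+is)\,t\,E(y)+\tfrac12(1+is)^2\,t^2\,E(y^2)+O(t^3)\\
&=1-\tfrac12(1+s^2)\,t^2+O(t^2m^{-1/6}).
\end{aligned}$$

For large $m$ the number $1-\frac12(1+s^2)t^2$ is positive. The triangle inequality and $1+x\le e^x$ then show that

$$n\,|\varphi_m(s)|^{n-1}\le n\exp\big(-u\,(1+s^2-C_s\,m^{-1/6})\big), \tag{3.3}$$

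where $C_s$ is a constant and

$$u:=\frac{(n-1)t^2}{2}=\frac{(n-1)\,q_G}{2m}.$$

The hypothesis on $m$ gives $u\ge(1-1/n)\log n\ge\log n-1$. Thus $u\to\infty$ and $ne^{-u}\le e$.

*Convergence.* For $s\ne0$, the right side of (3.3) is at most $\exp(1-u(s^2-C_s\,m^{-1/6}))$. This tends to $0$, because $u$ and $m$ both tend to infinity.

*Domination.* We have $|\varphi_m(s)|\le\varphi_m(0)$ for all $s$ and $m$. It is therefore enough to bound the right side of (3.3) at $s=0$ for large $n$.

- If $u\ge2\log n$, it is at most $1$ as soon as $C_0\,m^{-1/6}\le1/2$.
- If $u<2\log n$, then $m>q_G(n-1)/(4\log n)$, so that $u\,m^{-1/6}=O((\log n)^{7/6}n^{-1/6})$. The right side is then at most $\exp(1+C_0\,u\,m^{-1/6})=O(1)$.

Hence $n|\varphi_m(s)|^{n-1}$ is bounded uniformly in $s$ and in large $n$, and it tends to zero for every $s\neq0$. Since $1/(1+s^2)$ is integrable, (3.2) implies (2.2). $\square$

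**Remark 1** When $m$ is the integer part of $q_G\,n/(2\log n)$, the expansion above gives $n|\varphi_m(s)|^{n-1}=(1+o(1))\,n^{-s^2}$ for each fixed $s$. The Chebyshev bound $n\varphi_m(0)^{n-1}$ thus tends to $1$, and it is the average over $s$ that brings the bound down to $0$.

**Remark 2** Lemma 1 also settles a point left open in the preprint version of [6]. There the moments of $y$ are replaced by their asymptotic equivalents inside an exponent of order $\log n$. At the boundary of (1.3) this requires a rate of convergence, such as (3.1). Moreover, the Cramér type theorem of [6] applies directly only when $m/n^{2/3}\to\infty$, whereas the proof above lets $m$ grow arbitrarily slowly.

## 4 Appendix

**Proof of Lemma 1**

The letter $C$ denotes constants depending only on $K$. For $0<\delta\le1$, smooth $H$ by setting

$$F(x):=\int_0^1\!\!\int_0^1H(x+\delta\alpha+\delta\beta)\,d\alpha\,d\beta.$$

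Then $F''(x)=\delta^{-2}\big(H(x+2\delta)-2H(x+\delta)+H(x)\big)$. Hence $F$ is three times continuously differentiable, and the bound on $H'$ gives

$$|F(x)-H(x)|\le C\delta\,(1+|x|),\qquad |F'''(x)|\le C\delta^{-2}(1+|x|). \tag{4.1}$$

Let $N_1,\dots,N_m$ be independent standard normal variables, independent of the signs, and put

$$U_r:=\frac{\varepsilon_1+\dots+\varepsilon_{r-1}+N_{r+1}+\dots+N_m}{\sqrt m}.$$

Since $(N_1+\dots+N_m)/\sqrt m$ is standard normal, telescoping gives

$$E(F(X_m))-E(F(N))=\sum_{r=1}^mE\Big(F\Big(U_r+\frac{\varepsilon_r}{\sqrt m}\Big)-F\Big(U_r+\frac{N_r}{\sqrt m}\Big)\Big). \tag{4.2}$$

Expand both values of $F$ to second order at $U_r$. All terms are integrable, because $F$, $F'$ and $F''$ grow polynomially. The variables $\varepsilon_r$ and $N_r$ are independent of $U_r$ and have the same first two moments, so the terms of order $0$, $1$ and $2$ cancel in expectation. By (4.1) and $E|U_r|\le1$, the remainder for $V=\varepsilon_r$ or $V=N_r$ has expected absolute value at most

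$$C\delta^{-2}m^{-3/2}\,E\big(|V|^3(1+|U_r|+|V|)\big)\le C\delta^{-2}m^{-3/2}.$$

Summing over $r$ bounds (4.2) in absolute value by $C\delta^{-2}m^{-1/2}$. The first inequality of (4.1), with $E|X_m|\le1$ and $E|N|\le1$, now gives

$$|E(H(X_m))-E(H(N))|\le C\big(\delta+\delta^{-2}m^{-1/2}\big).$$

Take $\delta=m^{-1/6}$. $\square$
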